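# Spurious precision from irrelevant covariates in Bayesian analyses of post-treatment bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** When treatment can change a moderator, the interaction between the two is only partially identified. Bayesian principal stratification models promise to sharpen the analysis with background covariates. This paper asks what such a model does with a covariate that is pure noise. Under the post-test design and moderator monotonicity, we find a sharp threshold that holds for almost every distribution of the observed data. If an irrelevant categorical covariate has five or more levels, the posterior of a conditional average treatment effect converges to a point mass at its naive, biased value. With four or fewer levels, it does not. The posterior thus becomes certain of the sign of an interaction whose sign is unidentified, although the model is correctly specified, its dimension is fixed, and its prior is any nondegenerate normal distribution. We prove a related collapse under randomization alone, including in the randomized placement design, and give two conditions that prevent it.

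## 1 Introduction

Survey experimenters often ask whether a treatment works differently for respondents who hold different attitudes. Asking about the attitude before treatment can prime the outcome, while asking afterward can record an attitude that the treatment has changed. Blackwell, Brown, Hill, Imai, and Yamamoto (2025) formalize this dilemma and show that sharp bounds on the interaction are usually wide. To bring in background covariates, they also propose a Bayesian model in the tradition of Imbens and Rubin (1997) and Hirano et al. (2000). They report that covariates shorten its credible intervals considerably, most of all when few assumptions are imposed.

It is natural to read a shorter interval as a gain in information. Predictive covariates can narrow bounds (Long and Hudgens 2013; Mealli and Pacini 2013) and, under further restrictions, identify effects within principal strata (Jiang and Ding 2021). In this paper, we ask the placebo question: what happens when the covariate is the roll of a die?

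We begin with the post-test design under moderator monotonicity. An irrelevant covariate with at least five levels leads the posterior to conclude that respondents who give the same answer to the moderator question have the same mean outcome, whatever their principal stratum. The model then returns the naive estimate that it was built to correct, with vanishing uncertainty. The threshold of five is exact.

Next, we show that the same conclusion emerges under randomization alone, in both the post-test and randomized placement designs, once the covariate has enough levels. Finally, we show that there is no collapse if the strata shares are identified or if the outcome model is fully interacted with the covariate.

Several literatures bear on these findings. In regular partially identified models, the posterior converges to the conditional prior on the identified set and remains spread out (Poirier 1998; Moon and Schorfheide 2012; Gustafson 2015). An irrelevant covariate makes the present model singular, so this description fails. The principle that a posterior favors the most singular parameters that fit the data comes from singular learning theory (Watanabe 2009), as does our strategy of comparing prior volumes. Rousseau and Mengersen (2011) and Yamazaki (2012) study the resulting phase transitions in overfitted mixtures. There the competing parameters describe the same mixing distribution, whereas here they imply different causal effects.

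The closest analogue we know is due to Kleibergen and Zivot (2003), who find that superfluous instruments can draw a diffuse-prior posterior toward least squares. Linero (2021) shows that high-dimensional priors can be dogmatic about selection bias before any data arrive. Feller et al. (2018) show that maximum likelihood can equate the means of weakly separated principal strata in an identified model. Our contribution is to prove that noise produces a point-mass posterior for an unidentified causal effect under a fixed, proper, finite-dimensional prior, and to find exactly when this begins.

Section 2 gives a motivating example and Section 3 describes the designs and the model. Section 4 states the results, which Section 5 applies to the example. Section 6 concludes, and the appendix contains the proofs.

## 2 Motivating Example

Horowitz and Klaus (2020) study whether a campaign appeal about land wins more support among Kenyan voters who feel that their land rights are insecure. Because the appeal may itself create insecurity, the moderator is vulnerable to post-treatment bias. In their supplemental materials, Blackwell et al. (2025) fit their Bayesian model to these data with four background covariates. Under randomization alone, they report a credible interval less than half as long as the one without covariates.

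Consider a hypothetical version of this experiment in which the appeal changes nobody's vote but leads some respondents to report insecurity. Table 1 describes the population. The three digits of a stratum give the respondent's answer to the insecurity question after treatment, after control, and before either.

**Table 1.** A population with no treatment effect on the outcome.

| Stratum | 111 | 110 | 100 | 010 | 000 |
|---|---|---|---|---|---|
| Population share | 0.20 | 0.05 | 0.25 | 0.05 | 0.45 |
| Support under either condition | 0.20 | 0.50 | 0.74 | 0.50 | 0.50 |

Among respondents who report insecurity after the speech, support is 0.50 under treatment and 0.30 under control. This difference of 20 points is entirely post-treatment bias. Now suppose that the analyst assigns each respondent a random label and adjusts for it. The label leaves the sharp bounds unchanged. In Section 5, we show what it does to the posterior.

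## 3 Experimental Designs, Model, and Causal Quantities of Interest

We follow the setting of Blackwell et al. (2025). The treatment $T_i$, moderator $M_i$, and outcome $Y_i$ are binary. The indicator $Z_i$ equals 1 when the moderator is measured after treatment and 0 when it is measured before. The *post-test design* sets $Z_i=1$ for everyone, and the *randomized placement design* randomizes $Z_i$.

Let $Y_i^*(t)$ be the unprimed potential outcome, $M_i^*$ the pre-test moderator, and $M_i(t)$ the post-test moderator. The quantities of interest are the conditional average treatment effect (CATE) and the interaction,

$$\tau(m)=\mathbb E\{Y_i^*(1)-Y_i^*(0)\mid M_i^*=m\},\qquad \delta=\tau(1)-\tau(0).$$

The principal stratum is $S_i=(M_i(1),M_i(0),M_i^*)$. Randomization alone allows all eight strata. *Moderator monotonicity*, $M_i(t)\ge M_i^*$, leaves the five strata of Table 1. Adding a *stable moderator under control*, $M_i(0)=M_i^*$, leaves $\{111,100,000\}$.

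We call $a=(t,z)$ an *arm* and $c=(a,m)$ a *cell*. Let $\mathcal S_c$ be the set of strata that answer $m$ in arm $a$. Let $N_c$ be the population probability of that answer in that arm, and let $P_c$ be the mean outcome in the cell. We abbreviate post-test cells as $c=tm$ and write $Q_t=N_{t1}$. The naive CATE is $\tau_{post}(m)=P_{1m}-P_{0m}$.

Let $X_i\in\{1,\dots,L\}$ be a categorical covariate entered through dummy variables. The model of Blackwell et al. then reads

$$
\begin{aligned}
\mathbb P(S_i=s\mid X_i=j)&=\rho_{js}=\frac{\exp(\psi_{js})}{\sum_{s'}\exp(\psi_{js'})},\\
\mathbb P(Y_i=1\mid (T_i,Z_i)=a,\ S_i=s,\ X_i=j)&=\mu_{js}(a)=\operatorname{logit}^{-1}(\alpha_{as}+\beta_j),
\end{aligned}\tag{1}
$$

with $\psi_{j,000}=0$ and $\beta_1=0$. The case $L=1$ has no covariate. If $n_j$ of the $n$ respondents have level $j$, the model's value of $\tau(m)$ is the average of $\mu_{js}(1,1)-\mu_{js}(0,1)$ over all levels and all strata with $M^*=m$, with weights proportional to $n_j\rho_{js}$.

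Write $\vartheta=(\alpha,\beta,\psi)$ for the free parameters, $\Pi$ for the prior, and $\Pi_n$ for the posterior.

**Assumption 1 (Regular Prior).** *The prior has a continuous, positive density $p$, and $p(\vartheta)e^{A\|\vartheta\|}$ is bounded for every $A>0$.*

Every nondegenerate normal prior qualifies, under any coding of the dummy variables.

**Assumption 2 (Irrelevant Covariate).** *Respondents are independent and identically distributed, and arms are randomly assigned. The covariate is independent of the vector consisting of the assignment and all potential outcomes and moderators. Every level, every arm, and every value of $(M_i,Y_i)$ within an arm has positive probability.*

Finally, we measure the outcome heterogeneity hidden within the observed cells by

$$\omega=\max_{c=(a,m)}\ \max_{s,s'\in\mathcal S_c}|\alpha_{as}-\alpha_{as'}|.$$

The statement $\omega=0$ is a form of principal ignorability (see Ding and Lu 2017). It is a strong assumption that neither the design nor the prior imposes.

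## 4 Large-Sample Analysis of the Posterior

### 4.1 Post-test Design under Moderator Monotonicity

In this design, the data say nothing about $\tau(1)$. Only stratum 111 has $M_i^*=1$, and it always shares a cell with stratum 110. We can make stratum 111 small, assign it any outcome means, and compensate in stratum 110. The sharp bounds on $\tau(1)$ are therefore $[-1,1]$, and $\delta$ can have either sign.

Our first result excludes a negligible set of observed distributions. For the four post-test cells, define

$$\bar u_{t1}=\frac{Q_t}{2},\qquad \bar u_{t0}=Q_{1-t}-\frac{1-Q_t}{2},\qquad \kappa_c=\frac{(2P_c-1)^2}{P_c(1-P_c)},\qquad e_c=N_c^2\left(P_c-\tfrac12\right)^2.$$

**Assumption 3 (General Position).** *The $4\times4$ matrix $H$ with rows $(1,\ \bar u_c,\ \kappa_c,\ \bar u_c^2-e_c)$ is invertible.*

This assumption involves only observable quantities. The determinant is a rational function of them, and Section 5 shows that it is not identically zero. The assumption therefore holds for Lebesgue-almost every observed distribution.

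**Proposition 1 (Threshold for Posterior Collapse).** *Consider model (1) under the post-test design and moderator monotonicity. Suppose that Assumptions 1–3 hold, and let $n\to\infty$ with $L$ fixed.*

*(a) If $L\ge5$, then for every $\eta>0$,*

$$\Pi_n(\omega>\eta)+\Pi_n\big(|\tau(1)-\tau_{post}(1)|>\eta\big)=\begin{cases}O_p(1/\log n),&L=5,\\ O_p\big(n^{-(L-5)/4}\big),&L\ge6.\end{cases}$$

*Furthermore, let $g=\tau_{post}(1)-\mathbb E\{Y_i^*(1)-Y_i^*(0)\}$. The posterior probability that $\delta$ is within $\eta$ of the interval with endpoints $g$ and $g/\{1-\min(Q_0,Q_1)\}$ tends to one in probability.*

*(b) If $L\le4$, then for some $\eta>0$, $\Pi_n(|\tau(1)-\tau_{post}(1)|>\eta)$ is bounded away from zero in probability, meaning that its reciprocal is $O_p(1)$.*

With five or more levels, equal-tailed credible intervals for $\tau(1)$ shrink to the naive CATE. Their coverage tends to zero whenever that CATE is biased. Unless $g=0$, the posterior also becomes certain of the sign of the interaction.

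To see the mechanism, note that each level of the covariate has its own strata shares, which the moderator data do not fully determine. If strata within a cell have different outcome means, the outcome data force these shares to agree across levels. The prior regards each such agreement as a coincidence. If the strata have equal means, the shares are free to differ. Equal means are also a coincidence, but one whose prior cost does not grow with $L$.

The proof makes this comparison precise. Among parameters that fit the data to within $\epsilon=n^{-1/2}$, those with $\omega>\eta$ have prior mass at most of order $\epsilon^{7L/2+6}$ when $L\ge5$. The total mass is at least of order $\epsilon^{3L+17/2}$. The exponents tie at $L=5$, where an additional logarithmic factor decides in favor of collapse.

Exact irrelevance is not essential. The proofs use only that the empirical distribution at each level is within $O_p(n^{-1/2})$ of a common distribution. They therefore also cover weak covariates whose effects are of the order of the sampling error.

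### 4.2 Both Designs under Randomization Alone

One might hope to avoid the problem by assuming less or by adding a pre-test arm. Neither step suffices.

**Proposition 2 (Collapse under Randomization Alone).** *Consider model (1) with all eight strata under Assumptions 1 and 2. Suppose that either*

*(a) the design is post-test, Assumption 3 holds, and $L\ge14$; or*

*(b) the design is randomized placement and $L\ge26$.*

*Then, for every $\eta>0$, both $\Pi_n(\omega>\eta)$ and*

$$\Pi_n\big(|\delta|>|P_{11}-P_{10}|+|P_{01}-P_{00}|+\eta\big)$$

*tend to zero in probability.*

Blackwell et al. show that the sharp post-test bounds on $\delta$ under randomization alone always contain $[-1,1]$. The interval in Proposition 2, by contrast, can be arbitrarily short. The thresholds 14 and 26 are sufficient, and we do not claim that they are the smallest possible.

### 4.3 Preventing the Collapse

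The collapse relies on two features of the model: the strata shares are unidentified, and the contrasts between strata are common to all levels of the covariate. Removing either feature prevents it.

**Proposition 3 (Conditions That Prevent Collapse).** *Consider either design under Assumptions 1 and 2, with any fixed $L$. Suppose that either*

*(a) the outcome model is fully interacted, $\mu_{js}(a)=\operatorname{logit}^{-1}(\alpha_{asj})$, with any of the three sets of strata; or*

*(b) model (1) is used under both moderator monotonicity and stability.*

*If $\vartheta^\circ$ reproduces the observed distribution exactly, then the posterior probability of each neighborhood of $\vartheta^\circ$ is bounded away from zero in probability.*

Under either condition, the posterior never discards an explanation that fits the data. This does not guarantee frequentist coverage, because the prior still matters within the identified set.

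## 5 Numerical Example

We now return to Table 1, where $\tau(1)=\delta=0$ and model (1) is correctly specified. The observed distribution has $Q_1=0.5$, $Q_0=0.3$, $P_{11}=P_{10}=0.5$, $P_{01}=0.3$, and $P_{00}=41/70$. Ordering the cells as $11,10,01,00$ gives

$$H=\begin{pmatrix}1&0.25&0&0.0625\\1&0.05&0&0.0025\\1&0.15&16/21&0.0189\\1&0.15&144/1189&0.0189\end{pmatrix}.$$

Subtracting the fourth row from the third shows that $|\det H|=0.00272\,(16/21-144/1189)\ne0$. Thus Assumption 3 holds.

Suppose that the analyst assumes moderator monotonicity, which is true, and adjusts for the roll of a six-sided die. By Proposition 1, the posterior of $\tau(1)$ converges to a point mass at $0.2$, and the posterior of $\delta$ concentrates around $[1/5,\,2/7]$. The analyst becomes certain that the appeal works better among insecure voters, even though it affects no one's vote. With a four-sided die, the posterior of $\tau(1)$ would not converge to the naive value.

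Under randomization alone, the sharp post-test bounds on $\delta$ are $[-2,2]$, because mean support is $1/2$ in both arms. Adjusting for a random label with 14 values asymptotically confines the posterior to $[-2/7,\,2/7]$, an interval one seventh as long.

## 6 Concluding Remarks

This paper shows that a covariate with no information can remove all posterior uncertainty about an unidentified causal effect. A shorter credible interval after covariate adjustment is therefore not, by itself, evidence that the covariates were informative. Researchers can report the nonparametric bounds alongside the posterior, refit with randomly permuted covariates as a placebo, and compare with a fully interacted outcome model.

Our results are asymptotic and concern a single categorical covariate. They do not establish how much of the reduction reported for the Kenyan experiment comes from this mechanism. The corresponding theory for several continuous covariates, the exact thresholds in Proposition 2, and the size of the effect in samples of typical size remain open.

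## References

Blackwell, M., J. R. Brown, S. Hill, K. Imai, and T. Yamamoto. 2025. "Priming Bias Versus Post-Treatment Bias in Experimental Designs." *Political Analysis* 33(4): 361–377. Supplemental materials in arXiv:2306.01211.

Ding, P., and J. Lu. 2017. "Principal Stratification Analysis Using Principal Scores." *Journal of the Royal Statistical Society B* 79: 757–777.

Feller, A., E. Greif, L. Miratrix, and N. Pillai. 2018. "Principal Stratification in the Twilight Zone: Weakly Separated Components in Finite Mixture Models." arXiv:1602.06595.

Gustafson, P. 2015. *Bayesian Inference for Partially Identified Models*. CRC Press.

Hirano, K., G. W. Imbens, D. B. Rubin, and X.-H. Zhou. 2000. "Assessing the Effect of an Influenza Vaccine in an Encouragement Design." *Biostatistics* 1: 69–88.

Horowitz, J., and K. Klaus. 2020. "Can Politicians Exploit Ethnic Grievances? An Experimental Study of Land Appeals in Kenya." *Political Behavior* 42: 35–58.

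Imbens, G. W., and D. B. Rubin. 1997. "Bayesian Inference for Causal Effects in Randomized Experiments with Noncompliance." *Annals of Statistics* 25: 305–327.

Jiang, Z., and P. Ding. 2021. "Identification of Causal Effects Within Principal Strata Using Auxiliary Variables." *Statistical Science* 36: 493–508.

Kleibergen, F., and E. Zivot. 2003. "Bayesian and Classical Approaches to Instrumental Variable Regression." *Journal of Econometrics* 114: 29–72.

Linero, A. R. 2021. "In Nonparametric and High-Dimensional Models, Bayesian Ignorability Is an Informative Prior." arXiv:2111.05137.

Long, D. M., and M. G. Hudgens. 2013. "Sharpening Bounds on Principal Effects with Covariates." *Biometrics* 69: 812–819.

Mealli, F., and B. Pacini. 2013. "Using Secondary Outcomes to Sharpen Inference in Randomized Experiments with Noncompliance." *Journal of the American Statistical Association* 108: 1120–1131.

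Moon, H. R., and F. Schorfheide. 2012. "Bayesian and Frequentist Inference in Partially Identified Models." *Econometrica* 80: 755–782.

Poirier, D. J. 1998. "Revising Beliefs in Nonidentified Models." *Econometric Theory* 14: 483–509.

Rousseau, J., and K. Mengersen. 2011. "Asymptotic Behaviour of the Posterior Distribution in Overfitted Mixture Models." *Journal of the Royal Statistical Society B* 73: 689–710.

Watanabe, S. 2009. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Yamazaki, K. 2012. "Asymptotic Accuracy of Bayes Estimation for Latent Variables with Redundancy." arXiv:1205.3234.

## Appendix A: Proofs

### A.1 From posterior probabilities to prior volumes

For level $j$ and cell $c=(a,m)$, define the *margin* and the *residual*

$$N_{jc}=\sum_{s\in\mathcal S_c}\rho_{js},\qquad E_{jc}=\sum_{s\in\mathcal S_c}\rho_{js}\{\mu_{js}(a)-P_c\}.$$

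Level $j$ *fits to within* $\epsilon$ if $|N_{jc}-N_c|\le\epsilon$ and $|E_{jc}|\le\epsilon$ for every $c$. Let $d(\vartheta)$ be the smallest $\epsilon$ for which all levels fit. Put

$$V_\epsilon(B)=\Pi(B\cap\{d\le\epsilon\}),\qquad V_\epsilon=\Pi(d\le\epsilon).$$

Throughout, $\epsilon$ is small. Constants $C$ may depend on $L$, $\eta$, the prior, and the observed distribution. We omit the arm from $\mu_{js}(a)$ when the cell is clear.

The average of the $\mu_{js}$ in cell $c$, weighted by the strata shares, is $P_c+E_{jc}/N_{jc}$. It follows that

$$|\mu_{js}-P_c|\le C(\omega+d)\qquad\text{for } s\in\mathcal S_c.\tag{2}$$

We will also use the identity

$$E_{jc}-E_{1c}=\sum_{s\in\mathcal S_c}(\rho_{js}-\rho_{1s})(\mu_{js}-P_c)+\sum_{s\in\mathcal S_c}\rho_{1s}(\mu_{js}-\mu_{1s}).\tag{3}$$

**Lemma 1.** *Let $\epsilon_n=n^{-1/2}$ and fix $C_0>0$. If $V_\epsilon(B)\le C\epsilon^p\log^k(1/\epsilon)$ for all small $\epsilon$, where $p,k\ge0$, then for any $B'$,*

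$$\frac{\Pi_n(B)}{\Pi_n(B')}=O_p\left(\frac{\epsilon_n^p\log^k n}{V_{C_0\epsilon_n}(B')}\right).$$

*If $V_{C_0\epsilon_n}$ is at least a fixed power of $\epsilon_n$, then $\Pi_n(d>\eta)=O_p(e^{-n/C})$.*

*Proof.* Let $F_a$ be the population law of $(M,Y)$ in arm $a$. Let $\hat F_{ja}$ and $F_{ja}(\vartheta)$ be its empirical and model counterparts at level $j$, and let $n_{ja}$ be the sample size there. The likelihood is proportional to

$$\Lambda_n=\exp\Big\{-\sum_{j,a}n_{ja}\,\mathrm{KL}\big(\hat F_{ja}\,\|\,F_{ja}(\vartheta)\big)\Big\}.$$

The ratios $n_{ja}/n$ have positive limits, and $\hat F_{ja}-F_a=O_p(\epsilon_n)$. Also, $d$ is within constant factors of $\max_{j,a}\|F_{ja}(\vartheta)-F_a\|$.

Pinsker's inequality gives $\Lambda_n\le K_ne^{-nd^2/C}$ for all $\vartheta$, with $K_n=O_p(1)$. Since $F_a$ is positive and $\mathrm{KL}\le\chi^2$, we can also arrange that $\Lambda_n\ge1/K_n$ on $\{d\le C_0\epsilon_n\}$. Integrate the upper bound over the shells $(i-1)\epsilon_n\le d\le i\epsilon_n$, and the lower bound over $B'\cap\{d\le C_0\epsilon_n\}$. Both claims follow. ∎

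To prove upper bounds on $V_\epsilon$, we restrict to $\|\vartheta\|_\infty\le R$. We write $x\lesssim y$, or $x=\tilde O(y)$, to mean $|x|\le Ce^{CR}y$ with $C$ independent of $R$.

We compute volumes in the coordinates $\rho_j$, $\beta_j$, and $\mu_{1s}(a)$. The Jacobian of this change of variables and its reciprocal are both $\lesssim1$. If a set has volume $\lesssim v$ for every $R$, then summing over the shells $R-1\le\|\vartheta\|_\infty\le R$ and using Assumption 1 shows that its prior probability is at most $Cv$.

Our lower bounds use fixed compact sets, on which the prior density is bounded below.

### A.2 Restrictions implied by two and three levels

**Lemma 2.** *Fix $P\in(0,1)$ and $k\in\{2,3\}$. Let $\pi,\pi'$ be probability vectors in $\mathbb R^k$, put $h=|\pi_k-\pi'_k|$, and let $G(x)=\operatorname{logit}^{-1}(\operatorname{logit}x+\beta)$ for any real $\beta$. Consider the set of $\mu\in(0,1)^k$ such that*

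$$\Big|\sum_s\pi_s\mu_s-P\Big|\le\epsilon,\qquad\Big|\sum_s\pi'_sG(\mu_s)-P\Big|\le\epsilon,$$

*and, if $k=3$, $|\mu_1-\mu_2|\le D$. Its volume is at most $CD^{k-2}\epsilon\min(1,\epsilon/h)$, where $C$ depends only on $P$.*

*Proof.* Use the coordinates $p=\sum_s\pi_s\mu_s$, $\xi=\mu_{k-1}-\mu_k$, and, if $k=3$, $\zeta=\mu_1-\mu_2$. The Jacobian has absolute value one, and $p$ ranges over an interval of length at most $2\epsilon$. For fixed $p$, the other coordinates range over a convex set $\Omega$ that contains the origin and has volume at most $4D^{k-2}$. This proves the bound when $h\le C\epsilon$.

Now suppose that $h>C\epsilon$ for a large $C$. Regard $f=\sum_s\pi'_sG(\mu_s)$ as a function on $\Omega$.

If $|\beta|\le h/4$, then $|G'-1|\le e^{|\beta|}-1\le h/2$. Hence

$$\partial_\xi f=\sum_s\pi'_sG'(\mu_s)(\pi_k-\mathbf 1\{s=k\})$$

is within $h/2$ of $\pi_k-\pi'_k$. The condition $|f-P|\le\epsilon$ confines $\xi$ to an interval of length at most $4\epsilon/h$, as required.

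If $\beta>h/4$, then $G$ and $f$ are concave. Moreover, $\Gamma=f(0)-P=G(p)-P$ is at least a constant multiple of $h$ and exceeds $4\epsilon$. Let

$$U=\{x\in\Omega: f(x)\ge P-\epsilon\},\qquad r=\frac{\Gamma-2\epsilon}{\Gamma+\epsilon}.$$

Concavity gives $f\ge P+2\epsilon$ on $rU$. Thus $rU\subset U$, and the set $\{|f-P|\le\epsilon\}$ lies in $U\setminus rU$. Its volume is at most $(1-r^{k-1})\operatorname{vol}(\Omega)\le CD^{k-2}\epsilon/h$.

The case $\beta<-h/4$ follows on replacing $(\mu,P)$ by $(1-\mu,1-P)$. ∎

In the post-test design, call a stratum a *stayer* if $M(1)=M(0)$ and a *switcher* otherwise. Let $u_j=\rho_{j,111}+\rho_{j,110}$. If level $j$ fits to within $\epsilon$, the stayers and switchers in cell $c$ have respective total shares

$$N_c/2\pm(u_j-\bar u_c)+O(\epsilon).\tag{4}$$

**Lemma 3.** *Consider the post-test design with five or eight strata under Assumption 3. Fix $\alpha$ with $\|\alpha\|_\infty\le R$ and $\omega>\eta$. Suppose that, in each arm, strata with the same $(M(1),M(0))$ have means $\mu_{1s}$ within $D\ge\epsilon$ of each other. If three pairs $(\rho,\beta)$ with $|\beta|\le R$ fit to within $\epsilon$ and have values $u'\le u''\le u'''$, then*

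$$\sigma:=\min(u''-u',\ u'''-u'')\,(u'''-u')\lesssim D.$$

*Proof.* We may assume that $D/\sigma$, and hence $D$, is below any prescribed threshold of the form $1/(Ce^{CR})$. Otherwise the claim already holds.

In each cell, let $o_c$ and $o'_c$ be the odds $e^{\alpha_{as}}$ of one stayer and one switcher, and let $b=e^\beta$. By (4), each of the three pairs satisfies

$$\Big(\frac12+\frac{u-\bar u_c}{N_c}\Big)\frac{o_cb}{1+o_cb}+\Big(\frac12-\frac{u-\bar u_c}{N_c}\Big)\frac{o'_cb}{1+o'_cb}=P_c+\tilde O(D).$$

Multiplying by $(1+o_cb)(1+o'_cb)/(P_cb)$ and rearranging gives

$$1/b=x_c(u-\bar u_c)+y_c+z_cb+\tilde O(D),\tag{5}$$

where

$$x_c=\frac{o_c-o'_c}{P_cN_c},\qquad y_c=\frac{(\frac12-P_c)(o_c+o'_c)}{P_c},\qquad z_c=\frac{(1-P_c)o_co'_c}{P_c}.$$

The identity $(o+o')^2=(o-o')^2+4oo'$ becomes

$$y_c^2=e_cx_c^2+\kappa_cz_c.\tag{6}$$

Since $\omega>\eta$ and $D$ is small, some cell has $1/|x_c|\lesssim1$. Solving its equation (5) gives

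$$u=A_1/b+A_2+A_3b+\tilde O(D)$$

at all three pairs, with common coefficients $A_i=\tilde O(1)$. Every gap between the values of $u$ is at least $\sigma$, and so dominates the error term. Each such gap is therefore $\lesssim$ the corresponding gap between the values of $b$.

Substitute this expression for $u$ into (5) for an arbitrary cell. The quadratic

$$(x_cA_1-1)+\{x_c(A_2-\bar u_c)+y_c\}\,b+(x_cA_3+z_c)\,b^2$$

is $\tilde O(D)$ at the three values of $b$. The product of the distances from any one value of $u$ to the other two is at least $\sigma/2$. Lagrange interpolation now shows that all three coefficients of the quadratic are $\tilde O(D/\sigma)$.

In particular, $1/|x_c|\lesssim1$ in every cell, and

$$y_c/x_c=\bar u_c-A_2+\tilde O(D/\sigma),\qquad z_c/x_c^2=-A_1A_3+\tilde O(D/\sigma).$$

Dividing (6) by $x_c^2$ yields

$$A_2^2-2A_2\bar u_c+A_1A_3\kappa_c+(\bar u_c^2-e_c)=\tilde O(D/\sigma)$$

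for all four cells. Thus $H$ maps $(A_2^2,\,-2A_2,\,A_1A_3,\,1)^\top$ to a vector of size $\tilde O(D/\sigma)$. Since $H$ is invertible, $1\lesssim D/\sigma$. ∎

### A.3 The threshold under moderator monotonicity

Assume that $L\ge2$. As coordinates for $\rho_j$, use its two margins $N_{j,11}$ and $N_{j,01}$, together with $u_j$ and $q_j=\rho_{j,111}$.

In cell $c=tm$, let $\xi_c$ be the mean of a stayer minus the mean of the switcher, both at level 1. The stayer is 110 if $m=1$ and 000 if $m=0$. Let $\zeta_{t1}=\mu_{1,111}(t,1)-\mu_{1,110}(t,1)$ and $\zeta_{t0}=0$.

Let $h$ and $D$ be the smallest members of the grid $\{\epsilon,2\epsilon,4\epsilon,\dots\}$ that are at least $\max_j|u_j-u_1|$ and $\max_c|\zeta_c|$, respectively. Both are less than 2. Let $B_{h,D}$ be the set of parameters with these values, and define

$$W(h,D)=\epsilon^{4L+4}(h/D)^{L-4}\min(1,h/D).$$

**Lemma 4.** *Under the assumptions of Proposition 1,*

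$$V_\epsilon(B_{h,D})\le CW(h,D),\qquad V_\epsilon(B_{h,D}\cap\{\omega>\eta\})\le CW(h,D)\min(1,D/h^2)^{L-2}.$$

*Proof.* At the cost of a factor $L-1$ in volume, assume that $|u_j-u_1|$ is largest at $j=2$. We bound the range of each group of coordinates given the preceding groups.

1. The $2L$ margins contribute $\epsilon^{2L}$, and $(u_1,q_1)$ contributes at most one.

2. The coordinate $u_2$ contributes $h$. In cell $10$, the first sum in (3) is $O(h)$, and $|\beta_2|$ is $\lesssim$ the absolute value of the second sum. Hence $|\beta_2|\lesssim h$. If $D>\epsilon$, some cell has $|\zeta_c|>D/2$, and (3) for that cell gives $D|q_2-q_1|\lesssim h$. This inequality is trivial if $D=\epsilon$. Thus $(u_2,\beta_2,q_2)$ contributes $h^2\min(1,h/D)$.

3. Apply Lemma 2 to each cell at levels 1 and 2, with tolerance $C\epsilon$ and with the switcher listed last. Unless $h\le C\epsilon$, equation (4) shows that the switcher's within-cell share differs between these levels by at least $h/C$. In either case, the ten means $\mu_{1s}(a)$ contribute $(\epsilon^2/h)^4D^2$.

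4. For each $j\ge3$, the coordinate $u_j$ contributes $h$. The residual $E_{j,10}$ does not involve $q_j$, and its derivative in $\beta_j$ is at least $1/(Ce^{CR})$. Hence $\beta_j$ contributes $\epsilon$. Finally, $q_j$ contributes $\epsilon/D$. This is trivial if $D=\epsilon$, and otherwise follows from the residual in a cell with $|\zeta_c|>D/2$.

The product of these factors is

$$\epsilon^{2L}\cdot h^2\min(1,h/D)\cdot\epsilon^8h^{-4}D^2\cdot(h\epsilon^2/D)^{L-2}=W(h,D).$$

For the second bound, we may assume that $h>\epsilon$, so that $|u_2-u_1|>h/2$. Lemma 3, applied to levels $1$, $2$, and $j$, places $u_j$ within $\tilde O(D/h)$ of $u_1$ or $u_2$. This replaces each factor $h$ in step 4 by $\min(h,D/h)$. ∎

**Lemma 5.** *There are constants $C,\eta_0>0$ with the following property. For the grid values $h,D\le1$ with $\min(h,D)\le\sqrt\epsilon$, there are pairwise disjoint sets $U_{h,D}\subset\{d\le C\epsilon\}$ such that*

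$$\Pi(U_{h,D})\ge C^{-1}\min(1,\sqrt\epsilon/h)\,W(h,D).$$

*If $h\le\sqrt\epsilon$, then $|\tau(1)-\tau_{post}(1)|>\eta_0$ on $U_{h,D}$.*

*Proof.* Let $v_c=P_c(1-P_c)$. Choose a positive vector of strata shares with the population margins, whose coordinates $(u^\circ,q^\circ)$ satisfy

$$J:=(Q_1-u^\circ)v_{11}-(Q_0-u^\circ)v_{01}\ne0.$$

This is possible unless $Q_1=Q_0$ and $v_{11}=v_{01}$, in which case $H$ would have two equal rows. Fix a small constant $\ell_0>0$, then a much smaller constant $\gamma>0$, and put $\ell=\ell_0\min(1,\sqrt\epsilon/h)$.

*Construction.* Use $E_{1c}$, $\xi_c$, and $\zeta_{t1}$ as coordinates for the ten means. Require all margins to be within $\epsilon$ of their population values, and $(u_1,q_1)$ to be within $\gamma$ of $(u^\circ,q^\circ)$. Also require

$$|E_{1c}|\le\epsilon,\qquad \gamma D/2<\zeta_{11}\le\gamma D,\qquad|\zeta_{01}|\le\gamma D/2.$$

Define

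$$w_c=\sum_{s\in\mathcal S_c}\rho_{1s}\mu_{1s}(1-\mu_{1s})=N_cv_c+O(\epsilon+\xi_c^2+\zeta_c^2).$$

We parametrize the four $\xi_c$ by $(\lambda,\nu,f_{00},f_{01})$ through the equations

$$\xi_c=\lambda w_c-\nu\,\zeta_c/\zeta_{11}+f_c,\qquad f_{10}=f_{11}=0,\tag{7}$$

on the ranges

$$\ell/2\le\lambda\le\ell,\qquad|\nu|\le\gamma\min(1,D/h),\qquad|f_c|\le\gamma\epsilon/h.$$

Each $w_c$ is a quadratic in $\xi_c$ with bounded coefficients, and $\lambda$ is small. By the contraction principle, (7) has a unique small solution, which satisfies $|\xi_c|\le C(\lambda+|\nu|+|f_c|)$. The map from $(\lambda,\nu,f_{00},f_{01})$ to $(\xi_{10},\xi_{11},\xi_{00},\xi_{01})$ is injective and triangular, and its diagonal derivatives are bounded away from zero.

For $j\ge2$, write $\Delta u_j=u_j-u_1$ and $\Delta q_j=q_j-q_1$, and require

$$\gamma h/2<\Delta u_j\le\gamma h,\qquad|\Delta q_j-\nu\,\Delta u_j/\zeta_{11}|\le\gamma\epsilon/D,\qquad|\beta_j+\lambda\,\Delta u_j|\le\epsilon.$$

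These conditions define $U_{h,D}$. They imply $|\Delta q_j|\le3\gamma$, so all shares and means stay in a fixed compact subset of their domain. The ranges of $\Delta u_2$ and $\zeta_{11}$ make the sets disjoint.

*Fit.* By the mean value theorem, a difference between two means at level $j$ is $1+O(|\beta_j|)$ times the same difference at level 1. Thus (3) gives

$$E_{jc}=\xi_c\Delta u_j+\zeta_c\Delta q_j+w_c\beta_j+O\big(\epsilon+\beta_j^2+|\beta_j\xi_c\Delta u_j|+|\beta_j\zeta_c\Delta q_j|\big).$$

By (7), the first three terms sum to $f_c\Delta u_j+O(\epsilon)=O(\epsilon)$. Each of $\beta_j$, $\xi_c\Delta u_j$, and $\zeta_c\Delta q_j$ is $O(\ell h+\min(h,D))=O(\sqrt\epsilon)$. Hence $d\le C\epsilon$.

*Volume.* Up to a constant, the product of the ranges is

$$\epsilon^{2L}\cdot\epsilon^4\cdot D^2\cdot\ell\cdot\min(1,D/h)\cdot(\epsilon/h)^2\cdot(h\epsilon^2/D)^{L-1}=\ell\,W(h,D).$$

*The CATE.* Suppose that $h\le\sqrt\epsilon$, so that $\ell=\ell_0$. At every level,

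$$\mu_{j,111}(t,1)=P_{t1}+(1-u^\circ/Q_t)\,\xi_{t1}+O(\gamma+\sqrt\epsilon).$$

Moreover, $\xi_{t1}=\lambda Q_tv_{t1}+O(\ell_0^2+\gamma+\epsilon)$. Therefore

$$\tau(1)-\tau_{post}(1)=\lambda J+O(\ell_0^2+\gamma+\sqrt\epsilon).$$

By the choice of $\ell_0$ and $\gamma$, this exceeds $\eta_0=\ell_0|J|/4$ in absolute value for small $\epsilon$. ∎

*Proof of Proposition 1.* Suppose first that $L\ge5$, and write $x=h/\sqrt D$. The second bound of Lemma 4 is at most

$$C\epsilon^{4L+4}D^{-(L-4)/2}\min(x^{L-4},x^{-L}).$$

Summing the geometric series over $h$ and then over $D\ge\epsilon$ gives

$$V_\epsilon(\omega>\eta)\le C\epsilon^{7L/2+6}.$$

Lemma 5 with $D=\epsilon$ gives

$$V_{C\epsilon}\ge C^{-1}\epsilon^{3L+17/2}\sum_{\sqrt\epsilon\le h\le1}h^{L-5}.$$

The sum over grid values is of order $\log(1/\epsilon)$ if $L=5$ and of order one if $L\ge6$. Lemma 1 now gives the stated rates for $\Pi_n(\omega>\eta)$. It also shows that $\Pi_n(d>\eta)$ is exponentially small.

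Stratum 111 belongs to cells $11$ and $01$. Hence (2) implies $|\tau(1)-\tau_{post}(1)|\le C(\omega+d)$, which gives the rates for $\tau(1)$.

Next, let $\bar q=\sum_jn_jq_j/n$, so that $0<\bar q\le\min(Q_0,Q_1)+d$. The model's average treatment effect is $\bar q\,\tau(1)+(1-\bar q)\,\tau(0)$, and it is within $Cd$ of the population value. Therefore $(1-\bar q)\delta=g+O(\omega+d)$. This completes part (a).

For part (b), summing the first bound of Lemma 4 gives

$$V_\epsilon\le C\times\begin{cases}\epsilon^{11},&L=2,\\ \epsilon^{16}\log^2(1/\epsilon),&L=3,\\ \epsilon^{20}\log^2(1/\epsilon),&L=4.\end{cases}$$

Let $B'=\{|\tau(1)-\tau_{post}(1)|>\eta_0\}$. Lemma 5 bounds $V_{C\epsilon}(B')$ below by the same orders:

- For $L=2$, take $h=\epsilon$ and the grid value $D\in(1/2,1]$.
- For $L=3$, sum over $h\le D\le\sqrt\epsilon$.
- For $L=4$, sum over $D\le h\le\sqrt\epsilon$.

Lemma 1, with $B$ the whole parameter space, gives $1/\Pi_n(B')=O_p(1)$.

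For $L=1$, the claim follows from Proposition 3(a), proved below, because exact fits attain every value of $\tau(1)$ in $(-1,1)$. ∎

### A.4 Collapse under randomization alone

*Proof of Proposition 2.* We first bound the total volume below. Take each $\rho_j$ in a fixed small neighborhood of a positive product distribution with the observed margins. Require every margin to be within $\epsilon$ of its population value, $|\beta_j|\le\epsilon$, and $|\mu_{1s}(a)-P_c|\le\epsilon$ for $s\in\mathcal S_c$. These conditions imply $d\le C\epsilon$.

The post-test design has two margins per level and 16 means. The randomized placement design has three margins per level and 32 means. Thus, respectively,

$$V_{C\epsilon}\ge\epsilon^{3L+15}/C\qquad\text{and}\qquad V_{C\epsilon}\ge\epsilon^{4L+31}/C.\tag{8}$$

The upper bounds use the following observation. Fix $\alpha$, and let $s,s'\in\mathcal S_c$ have means at level 1 that differ by at least $\Delta$. Suppose that a vector $v\in\{-1,0,1\}^8$ has these properties:

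- It sums to zero over each cell.
- It vanishes on the strata of some cell $c'$.
- Within $\mathcal S_c$, it is nonzero exactly at $s$ and $s'$.

For $j\ge2$, restrict $\rho_j$ to a line in direction $v$. The margins are constant along this line, and $E_{jc'}$ depends only on $\beta_j$. The bound on $E_{jc'}$ confines $\beta_j$ to an interval of length $\lesssim\epsilon$. Given $\beta_j$, the bound on $E_{jc}$ confines the position on the line to an interval of length $\lesssim\epsilon/\Delta$. These two coordinates therefore contribute $\epsilon^2/\Delta$.

*Part (a).* Consider the eight differences, four in each arm, between the means at level 1 of strata that differ only in $M^*$. Let $D$ be the smallest grid value that bounds them all in absolute value. The margins contribute $\epsilon^{2L}$. Given $\rho_1$, these differences and the four residuals $E_{1c}$ confine the means to a volume $\lesssim\epsilon^4D^8$.

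Fix $\alpha$ with $\omega>\eta$. By Lemma 3, among any three admissible values of $u_j$, two are within $\tilde O(\sqrt D)$ of each other. The admissible values are therefore covered by two intervals of length $\tilde O(\sqrt D)$.

If $D>\epsilon$, apply the observation with $\Delta=D/2$ and with $v$ the transfer of mass between two strata that attain the largest difference. This transfer preserves $u_j$ and vanishes on the other cell of the same arm. If $D=\epsilon$, the constraint on $\beta_j$ alone contributes $\epsilon=\epsilon^2/D$.

Each level $j\ge2$ thus contributes $\epsilon^2/\sqrt D$, and

$$V_\epsilon(\omega>\eta)\le C\sum_D\epsilon^{2L+4}D^8\big(\epsilon^2/\sqrt D\big)^{L-1}=C\epsilon^{3L+15}\sum_D\epsilon^{L-13}D^{(17-L)/2}.$$

Each summand is at most $C\max(\epsilon^{L-13},\epsilon^{(L-9)/2})$, which is at most $C\epsilon$ when $L\ge14$. There are $O(\log(1/\epsilon))$ summands. Lemma 1 and (8) give $\Pi_n(\omega>\eta)\to0$ in probability.

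*Part (b).* If $\omega>\eta$, some cell $c$ contains strata $s,s'$ that differ in one digit and satisfy $|\alpha_{as}-\alpha_{as'}|>\eta/2$. The cell fixes a second digit. Let $v$ alternate between $+1$ and $-1$ around the square of four strata that share the remaining digit with $s$, and let it be zero elsewhere.

This vector sums to zero over every cell and meets $\mathcal S_c$ exactly at $s$ and $s'$. It vanishes on the four strata with the opposite value of the remaining digit. These strata form a cell, because the randomized placement design observes each digit in some arm. The observation therefore applies with $1/\Delta\lesssim1$.

The margins contribute $\epsilon^{3L}$, the eight residuals $E_{1c}$ contribute $\epsilon^8$, and each further level contributes $\epsilon^2$. Hence $V_\epsilon(\omega>\eta)\le C\epsilon^{5L+6}$. Lemma 1 and (8) give $\Pi_n(\omega>\eta)=O_p(n^{-(L-25)/2})$.

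*The interaction.* Let $r_t\in[-1,1]$ be the model's value of $\mathbb P(M(t)=1\mid M^*=1)-\mathbb P(M(t)=1\mid M^*=0)$. By (2),

$$\delta=r_1(P_{11}-P_{10})-r_0(P_{01}-P_{00})+O(\omega+d).$$

The posteriors of $\omega$ and $d$ both concentrate at zero, which proves the last claim. ∎

### A.5 Conditions that prevent collapse

*Proof of Proposition 3.* Let $K$ be the number of cells and $B'$ a neighborhood of $\vartheta^\circ$. By Lemma 1, it suffices to find $p$ such that $V_\epsilon\le C\epsilon^p$ and $V_{C\epsilon}(B')\ge\epsilon^p/C$.

In case (a), let $r$ be the rank of the affine map from the simplex of strata shares to the margins. Given the shares, each residual $E_{jc}$ is an affine function of its own block of means, with positive coefficients that sum to $N_{jc}$. The $rL$ independent margins and the $KL$ residuals can therefore be taken as coordinates. Both bounds follow with $p=(r+K)L$.

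In case (b), the margins determine the three strata shares. Thus $d\le\epsilon$ forces $\rho_j=\rho_1^\circ+O(\epsilon)$ for every $j$. It also forces $|E_{1c}|\le\epsilon$ and, by (3), $|\beta_j|\lesssim\epsilon$. In particular, $\beta^\circ=0$.

Conversely, the conditions $\|\rho_j-\rho_1^\circ\|\le\epsilon$, $|E_{1c}|\le\epsilon$, and $|\beta_j|\le\epsilon$ imply $d\le C\epsilon$, again by (3). Both bounds follow with $p=2L+K+(L-1)$. ∎
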